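\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,parskip,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Ms}{{M^\star}}
\newcommand{\Pm}{\mathsf{P}}
\newcommand{\Rm}{\mathsf{R}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\dH}{D_{\mathrm{H}}}
\newcommand{\dRL}{D_{\mathrm{RL}}}
\newcommand{\dec}{\mathsf{G}\textrm{-}\mathrm{dec}}
\newcommand{\pexp}{p_{\mathrm{exp}}}
\newcommand{\pout}{p_{\mathrm{out}}}

\title{Short Proofs for Generalized Decision-Estimation Coefficients:\\
Upper and Lower Bounds via Reciprocal Potentials}
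\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Mei and Bai showed that one quantity, the generalized
Decision-Estimation Coefficient (DEC), bounds from above and below the
difficulty of many learning goals in reinforcement learning. We give short,
self-contained proofs of both bounds. Each proof follows the reciprocal of a
single scalar through the interaction. For the lower bound, the scalar is one
plus the conditional expected loss, and one application of Cauchy--Schwarz per
round replaces both the Hellinger chain rule and the change-of-measure lemma
that is applied after it. For the upper bound, the scalar is the weight of the
true model, and no separate regret or concentration analysis is needed. The
algorithm is unchanged, the constants improve, and the lower bound has no
logarithmic loss.
\end{abstract}

\section{Introduction}

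The Decision-Estimation Coefficient of \citet{foster21} weighs the loss of a
decision against the information gathered in making it. \citet{chen22}
extended it to an abstract learning goal $\mathsf G$, covering regret
minimization, PAC learning, reward-free exploration, model estimation and
learning from preferences. Their central result is a pair of bounds (their
Theorems 9 and 10). For a model class $\cM$ and $T$ rounds, their algorithm
$\mathsf G$-E2D has loss at most
$\dec_\gamma(\cM)+10\gamma\log(|\cM|/\delta)/T$ with probability $1-\delta$,
and every algorithm has worst-case expected loss at least
$\frac13\dec_{c_0T\log(2T)}(\cM)$.

The hardest ingredient behind this pair is imported. It is the chain rule that
bounds the squared Hellinger distance between two adaptively generated
transcripts by a multiple of the expected sum of per-round squared distances.
This paper shows that the distance between transcripts need not be estimated
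at all. Our contributions are the following.
\begin{itemize}
\item We prove the lower bound in the stronger form $\frac12\dec_{3T}(\cM)$
(Theorem~\ref{thm:lower}). Let $V_t$ be one plus the expected final loss under
a model, given the history. By Cauchy--Schwarz, if the next response comes
from a different model, then $1/V_t$ decreases in expectation by at most the
squared Hellinger distance between the two responses. Summing over rounds
gives the DEC objective.
\item We prove the upper bound for the same algorithm and learning rates, with
$8$ in place of $10$ (Theorem~\ref{thm:upper}). The reciprocal of the weight of
the true model contracts in expectation at a rate given by the information
term of the DEC, and Markov's inequality finishes the proof.
\end{itemize}
The proofs use only Hoeffding's lemma and the triangle, Cauchy--Schwarz, Jensen,
AM--GM and Markov inequalities. The lower bound has a different argument from
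the earlier ones. The upper bound shortens a known exponential-moment method.
Appendix~\ref{app:compare} makes both comparisons precise.

\subsection{Related work}

\paragraph{DEC lower bounds}
The plan of running the learner against a reference model, and then selecting
a hard model for its average behavior, is due to \citet{foster21}.
\citet{chen22} apply it to general goals, and we keep it. Constrained and
quantile versions of the DEC are studied by \citet{foster23} and
\citet{chen24}; see also the exposition of \citet{fr23}. These treatments of
general model classes rely on a Hellinger chain rule.

\paragraph{Hellinger distance for adaptive processes}
\citet[Lemma A.13]{foster21} prove the chain rule with a logarithmic factor.
\citet[Lemma D.2]{foster24} obtain an absolute constant from the cut-and-paste
argument of \citet{jayram09}. Earlier, \citet{kls86} and \citet{dv90} bounded
distances between laws on filtered spaces through the Hellinger process. Up to
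constants, the statement of our Lemma~\ref{lem:change} follows from known
results; what we contribute is its direct proof.

The one-step inequality in that proof is the easy half of the classical
variational formula for the Hellinger affinity. An additive form appears in
\citet{pw25} and is used for DEC upper bounds by \citet{foster22}. Telescoping
the value function of one process along another is familiar from the
performance difference lemma \citep{kl02}. In a different setting,
\citet[Lemma 8]{lee26} prove a related one-step Hellinger comparison for a
quadratic potential, by way of a variance bound. We have not seen the
reciprocal potential used for this purpose.

\paragraph{Tempered posteriors}
The link between fractional likelihoods and Hellinger error goes back at least
to \citet{wh01} and \citet{zhang06}. For the untempered posterior, the
reciprocal weight of the truth is, up to normalization, the prior-posterior
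ratio martingale of \citet{wr20}. \citet{kirschner25} give tempered confidence
sequences. \citet{xz23} and \citet{xu26} analyze decision making through the
logarithm of such a reciprocal weight, and the latter covers the square-root
posterior. Our upper bound proof belongs to this line of work.

\section{Preliminaries}\label{sec:prelim}

We work in the setting of \citet{chen22}. All maps are assumed measurable.

\paragraph{Models}
A model $M$ gives a law $\Pm^M(\pi)$ on an observation space $\cO$ for every
policy $\pi\in\Pi$. It also gives a mean reward function
$\bR^M:\cO\to[0,1]^H$ whose entries sum to at most one. In round $t$ the
learner draws $\pi^t\sim\pexp^t$ and sees $o^t\sim\Pm^{\Ms}(\pi^t)$, where
$\Ms\in\cM$ is the true model. It then sees $\br^t\in[0,1]^H$, which given
$o^t$ has independent entries and mean $\bR^{\Ms}(o^t)$. We write
$\Pm^M(o|\pi)$ for densities with respect to a common dominating measure, and
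$M(\pi)$ for the law of the response $(o,\br)$.

\paragraph{Learning goals}
A goal $\mathsf G$ consists of a convex strategy space $\mathbb S$, convex
losses $L_M:\mathbb S\to[0,\infty)$ (denoted $\mathbf{SubOpt}^{\mathsf G}_M$ by
Chen et al.), and one of two domains $\mathbb D$.
\begin{itemize}
\item \emph{Generalized PAC learning:}
$\mathbb D=\Delta(\Pi)\times\mathbb S$. The learner outputs
$\hat p\in\mathbb S$ and pays $L_{\Ms}(\hat p)$.
\item \emph{Generalized no-regret learning:} $\mathbb S=\Delta(\Pi)$ and
$\mathbb D=\{(p,p):p\in\Delta(\Pi)\}$. The learner pays
$\mathbf{Reg}=\sum_{t=1}^T L_{\Ms}(\pexp^t)$.
\end{itemize}
As in their paper, convexity is understood to include mixtures: a random
strategy has a mean in $\mathbb S$, and Jensen's inequality holds for $L_M$.

\paragraph{Divergences}
For laws $P,Q$ with densities $p,q$, and for models $M,N$, put
\begin{align*}
\dH^2(P,Q)&=\int(\sqrt p-\sqrt q)^2=2-2\int\sqrt{pq},\\
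\dRL^2(M(\pi),N(\pi))&=\dH^2(\Pm^M(\pi),\Pm^N(\pi))
+\E_{o\sim\Pm^M(\pi)}\|\bR^M(o)-\bR^N(o)\|_2^2 .
\end{align*}

\section{Generalized DEC: upper and lower bounds}\label{sec:main}

\begin{definition}[Generalized DEC; \citealp{chen22}]
For $\gamma>0$ and $\nu\in\Delta(\cM)$, let
\begin{equation}\label{eq:dec}
\dec_\gamma(\cM,\nu)=\inf_{(\pexp,\pout)\in\mathbb D}\ \sup_{M\in\cM}
\Big\{L_M(\pout)-\gamma\,\E_{\pi\sim\pexp,\,N\sim\nu}\,
\dRL^2(M(\pi),N(\pi))\Big\},
\end{equation}
and let $\dec_\gamma(\cM)=\sup_\nu\dec_\gamma(\cM,\nu)$.
\end{definition}

\paragraph{Algorithm and theoretical guarantee}
For finite $\cM$, the $\mathsf G$-E2D algorithm of \citet{chen22} starts from
the uniform distribution $\mu^1$ on $\cM$. In round $t$ it takes a minimizer
$(\pexp^t,\pout^t)$ of \eqref{eq:dec} with $\nu=\mu^t$, plays
$\pi^t\sim\pexp^t$, and makes the Tempered Aggregation update
\begin{equation}\label{eq:update}
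\mu^{t+1}(M)\propto\mu^t(M)\,w^t_M,\qquad
w^t_M=\Pm^M(o^t|\pi^t)^{\eta_{\rm p}}
\exp\big(-\eta_{\rm r}\|\br^t-\bR^M(o^t)\|_2^2\big).
\end{equation}
Its output is $\hat p=\frac1T\sum_t\pout^t$. The prescribed rates are
$\eta_{\rm p}=\eta_{\rm r}=\frac13$ in general, and
$(\eta_{\rm p},\eta_{\rm r})=(\frac12,0)$ when there are no rewards. Set $C=8$
in the first case and $C=2$ in the second.

\begin{theorem}[Upper bound]\label{thm:upper}
For every $\gamma>0$, $\delta\in(0,1)$ and $\Ms\in\cM$, with probability at
least $1-\delta$, $\mathsf G$-E2D satisfies
\begin{align*}
L_{\Ms}(\hat p)&\le\dec_\gamma(\cM)+C\gamma\log(|\cM|/\delta)/T
&&\text{for PAC goals},\\
\mathbf{Reg}&\le T\,\dec_\gamma(\cM)+C\gamma\log(|\cM|/\delta)
&&\text{for no-regret goals}.
\end{align*}
\end{theorem}

This contains Theorem 9 of \citet{chen22}. The proof is in
Appendix~\ref{app:upper}.

\paragraph{Lower bound}
Models fix only the mean rewards, so a lower bound must also specify reward
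laws $\Rm^M(o)$. We use the ones chosen by \citet[Appendix E.2]{chen22}: given
$o$, the entries of $\br$ are independent, with
\begin{equation}\label{eq:rewards}
r_h\in\{-\tfrac12,\tfrac32\},\qquad
\Pr(r_h=\tfrac32\mid o)=\tfrac14+\tfrac12R^M_h(o).
\end{equation}
These have the required means. Their range is wider than $[0,1]$, which cannot
be avoided in general (Appendix~\ref{app:range}).

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\cM$ be any model class, finite or not, with rewards (if any) drawn as in
\eqref{eq:rewards}. Suppose that every $L_M$ takes values in $[0,1]$. Then for
every $T\ge1$ and every $T$-round algorithm $\mathsf{Alg}$,
\begin{align*}
\sup_{M\in\cM}\E^{M,\mathsf{Alg}}[L_M(\hat p)]&\ge\tfrac12\,\dec_{3T}(\cM)
&&\text{for PAC goals},\\
\sup_{M\in\cM}\E^{M,\mathsf{Alg}}[\mathbf{Reg}]&\ge\tfrac T2\,\dec_{3T}(\cM)
&&\text{for no-regret goals}.
\end{align*}
\end{theorem}

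The proof is in Appendix~\ref{app:lower}. Theorem 10 of \citet{chen22} asserts
that some model has expected loss at least $d/3$, or expected regret at least
$Td/3$, where $d=\dec_{c_0T\log(2T)}(\cM)\le1$ and $c_0$ is a large constant.
Since the DEC is nonincreasing in $\gamma$, we have $d\le\dec_{3T}(\cM)$ for all
$c_0\ge5$. If $d>0$, such a model exists because $d/2>d/3$. If $d\le0$, any
model will do.

\section{Conclusion}

Both bounds for the generalized DEC reduce to a one-round inequality for a
reciprocal. The lower bound argument uses nothing about the goal beyond
convexity and boundedness. Its main step, Lemma~\ref{lem:change}, applies
wherever a Hellinger chain rule serves only to compare the expectations of a
bounded nonnegative function. We have not addressed the gap between the two
bounds, or the estimation of the DEC for particular model classes.

\appendix

\section{Additional discussions}

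\subsection{Comparison to earlier proofs}\label{app:compare}

\paragraph{Lower bound}
\citet{chen22} first compare expected losses through the Hellinger distance
between whole transcripts \citep[Lemma A.11]{foster21}. They then apply the
chain rule, and finally use convexity of $\dH^2$ to handle a mixture of
reference models. The simplest previous route we know substitutes the chain
rule of \citet{foster24}. That removes the logarithm, but its proof constructs
a hypercube of hybrid processes and appeals to Jayram's inequality for them.
The elementary chain rule for KL divergence is no substitute, since models in
a general class can be close in Hellinger distance and infinitely far apart in
KL divergence.

Lemma~\ref{lem:change} replaces the first two steps together. It needs no
hybrid processes, truncation, stopping times or transcript likelihood ratios.
The convexity step also disappears, because we record the randomly drawn
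reference models in the transcript.

\paragraph{Upper bound}
\citet{chen22} introduce a logarithmic mixture loss for each round. They bound
its sum from below with a martingale concentration lemma, and from above by
unrolling the exponential weights and telescoping. In our proof, the update
rule \eqref{eq:recip} and Markov's inequality do the work of both steps, and the
intermediate loss is never defined. The one-round estimate \eqref{eq:one} uses
the same ingredients as theirs. Its constant is smaller because we integrate
out the reward noise before applying AM--GM.

\subsection{The range of the rewards}\label{app:range}

The convention \eqref{eq:rewards} appears in the proof, rather than the
statement, of the original lower bound. Some such convention is needed. Take
one policy, one observation, $H=1$, and two models $M_0,M_1$ with mean rewards
$0$ and $\varepsilon=T^{-2/3}$. Consider the PAC goal with $\mathbb S=[0,1]$
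and $L_{M_i}(p)=|p-i|$. The reference model $M_0$ gives
\[
\dec_\gamma(\cM)\ge\inf_p\max\{p,\,1-p-\gamma\varepsilon^2\}
\ge\tfrac12(1-\gamma\varepsilon^2),
\]
which tends to $\frac12$ for $\gamma=c_0T\log(2T)$. If rewards lie in $[0,1]$,
however, the learner can output $1$ if it sees a nonzero reward and $0$
otherwise. Its expected loss is at most $(1-\varepsilon)^T\to0$, whatever the
reward laws are.

\section{Technical tools}

\subsection{Sequential change of measure}

\begin{lemma}\label{lem:change}
Let $\PP$ and $\QQ$ be the laws of $X=(X_1,\dots,X_n)$ generated by probability
kernels $P_i(\cdot\,|\,x_{<i})$ and $Q_i(\cdot\,|\,x_{<i})$, respectively. Put
$h_i=\dH^2\big(P_i(\cdot\,|\,X_{<i}),Q_i(\cdot\,|\,X_{<i})\big)$. Then for every
function $g$ of $X$ with values in $[0,1]$,
\[
\E_\PP[g]\ \ge\ \frac12\,\E_\QQ[g]-\E_\QQ\sum_{i=1}^n h_i .
\]
\end{lemma}

\begin{proof}
Define $V_n=1+g$ and
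$V_{i-1}(x_{<i})=\int V_i(x_{<i},x)\,P_i(dx\,|\,x_{<i})$. These functions are
defined on every history, are at least $1$, and satisfy $V_0=1+\E_\PP[g]$. Fix
$x_{<i}$, and let $p,q$ be densities of the two kernels there with respect to
their sum. By Cauchy--Schwarz,
\[
V_{i-1}\int\frac{q}{V_i}=\int pV_i\int\frac q{V_i}
\ \ge\ \Big(\int\sqrt{pq}\Big)^2=\Big(1-\frac{h_i}2\Big)^2\ \ge\ 1-h_i .
\]
Dividing by $V_{i-1}\ge1$ gives $\E_\QQ[1/V_i\mid X_{<i}]\ge1/V_{i-1}-h_i$. Take
expectations under $\QQ$ and sum over $i$. Since
$1-u\le\frac1{1+u}\le1-\frac u2$ on $[0,1]$, we get
\[
1-\E_\PP[g]\ \le\ \frac1{V_0}
\ \le\ \E_\QQ\Big[\frac1{1+g}\Big]+\E_\QQ\sum_ih_i
\ \le\ 1-\frac12\E_\QQ[g]+\E_\QQ\sum_ih_i .\qedhere
\]
\end{proof}

\begin{remark}
Write $S=\E_\QQ\sum_ih_i$. Starting from $V_n=1+\lambda g$ with $\lambda>0$,
the same proof gives $\E_\QQ[g]\le(1+\lambda)\E_\PP[g]+(1+1/\lambda)S$.
Optimizing over $\lambda$ yields
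$\sqrt{\E_\QQ[g]}\le\sqrt{\E_\PP[g]}+\sqrt S$. For $n=1$ this is the triangle
inequality in $L^2$, so adaptivity costs nothing in this inequality. We do not
use this refinement.
\end{remark}

\subsection{Hellinger distance of one response}

\begin{lemma}\label{lem:response}
Under \eqref{eq:rewards}, $\dH^2(M(\pi),N(\pi))\le\frac32\dRL^2(M(\pi),N(\pi))$
for all $M,N,\pi$.
\end{lemma}

\begin{proof}
All probabilities in \eqref{eq:rewards} are at least $\frac14$, and
$|\sqrt u-\sqrt v|\le|u-v|$ for $u,v\ge\frac14$. So the two laws of $r_h$ have
squared Hellinger distance at most $\frac12(R_h^M(o)-R_h^N(o))^2$. The affinity
$\int\sqrt{pq}$ multiplies over independent entries, and
$1-\prod_h(1-u_h)\le\sum_hu_h$ for $u_h\in[0,1]$. Hence
$\dH^2(\Rm^M(o),\Rm^N(o))\le\frac12\|\bR^M(o)-\bR^N(o)\|_2^2$.

Let $a^2$ and $b^2$ be the observation and reward terms of
$\dRL^2(M(\pi),N(\pi))$. Pass from $M(\pi)$ to $N(\pi)$ by changing first the
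reward law and then the observation law. The triangle inequality gives
$\dH(M(\pi),N(\pi))\le b/\sqrt2+a\le\sqrt{\tfrac32(a^2+b^2)}$.
\end{proof}

\section{Proofs for Section~\ref{sec:main}}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\paragraph{One round}
Fix $M\in\cM$, condition on the past and on $\pi^t=\pi$, and drop the index
$t$. Almost surely $w_{\Ms}>0$. We claim that
\begin{equation}\label{eq:one}
\E[w_M/w_{\Ms}]\le1-\dRL^2(\Ms(\pi),M(\pi))/C .
\end{equation}
Let $\ell=\Pm^M(o|\pi)/\Pm^{\Ms}(o|\pi)$, so that
$\E\sqrt\ell=1-\frac12\dH^2(\Pm^{\Ms}(\pi),\Pm^M(\pi))$. For the rates
$(\frac12,0)$ without rewards, this identity is already \eqref{eq:one}.

For the rates $(\frac13,\frac13)$, put $v=\bR^M(o)-\bR^{\Ms}(o)$ and
$x=\|v\|_2^2\le\|v\|_1\le2$. Then
\[
w_M/w_{\Ms}=\ell^{1/3}\exp\big(\tfrac23\langle\br-\bR^{\Ms}(o),v\rangle
-\tfrac x3\big).
\]
Hoeffding's lemma says that $\E e^{s(Y-\E Y)}\le e^{s^2/8}$ for $Y\in[0,1]$ and
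real $s$. Apply it to each of the independent entries of $\br$, and then use
AM--GM:
\[
\E[w_M/w_{\Ms}\mid o]\le\ell^{1/3}e^{x/18-x/3}
=\big(\sqrt\ell\cdot\sqrt\ell\cdot e^{-5x/6}\big)^{1/3}
\le\tfrac23\sqrt\ell+\tfrac13\big(1-\tfrac25x\big).
\]
Here $e^{-5x/6}\le1-\frac25x$ on $[0,2]$ by convexity, because
$e^{-5/3}<\frac15$. Averaging over $o$ gives the bound
$1-\frac13\dH^2(\Pm^{\Ms}(\pi),\Pm^M(\pi))-\frac2{15}\E[x]$, which implies
\eqref{eq:one} with $C=8$.

\paragraph{All rounds}
Let $\epsilon_t=\E_{\pi\sim\pexp^t,\,M\sim\mu^t}\,\dRL^2(\Ms(\pi),M(\pi))$, which
is determined before $\pi^t$ is drawn. The update \eqref{eq:update} reads
\begin{equation}\label{eq:recip}
\frac1{\mu^{t+1}(\Ms)}=\frac1{\mu^t(\Ms)}\cdot
\E_{M\sim\mu^t}\big[w^t_M/w^t_{\Ms}\big].
\end{equation}
By \eqref{eq:one}, the last factor has conditional mean at most
$1-\epsilon_t/C\le e^{-\epsilon_t/C}$. Therefore
\[
Z_t=e^{(\epsilon_1+\dots+\epsilon_t)/C}\big/\mu^{t+1}(\Ms)
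\qquad\text{satisfies}\qquad \E[Z_T]\le Z_0=|\cM| .
\]
Since $\mu^{T+1}(\Ms)\le1$, Markov's inequality gives
$\sum_t\epsilon_t\le C\log(|\cM|/\delta)$ with probability at least $1-\delta$.

The pair $(\pexp^t,\pout^t)$ minimizes \eqref{eq:dec} and $\Ms\in\cM$, so
$L_{\Ms}(\pout^t)\le\dec_\gamma(\cM)+\gamma\epsilon_t$. Summing over $t$ proves
the regret bound, where $\pout^t=\pexp^t$. Averaging over $t$ and using the
convexity of $L_{\Ms}$ proves the PAC bound. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

For a no-regret goal, set $\hat p=\frac1T\sum_t\pexp^t$. Then
$\mathbf{Reg}\ge T L_M(\hat p)$ under $M$ by convexity. For both kinds of goal
it thus suffices to prove the first inequality of the theorem.

Fix $\nu\in\Delta(\cM)$. Let $\QQ$ be the law of the following experiment. In
round $t$, the algorithm chooses $\pi^t$, a fresh model $N^t\sim\nu$ is drawn
and hidden from it, and the response is sampled from $N^t(\pi^t)$. Put
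\[
\bar p_{\rm exp}=\E_\QQ\Big[\frac1T\sum_{t=1}^T\pexp^t\Big],\qquad
\bar p_{\rm out}=\E_\QQ[\hat p].
\]
For either kind of goal, $(\bar p_{\rm exp},\bar p_{\rm out})\in\mathbb D$.

Given $M\in\cM$, let $\PP$ be the law of the same experiment with responses
sampled from $M(\pi^t)$, so that $N^t$ is drawn but ignored. Under $\PP$ the
algorithm is interacting with $M$. List all random draws in order, including
the algorithm's internal randomness, the models $N^t$ and the output $\hat p$.
The kernels of $\PP$ and $\QQ$ differ only at the $T$ responses.
Lemma~\ref{lem:change} with $g=L_M(\hat p)$ gives
\begin{align*}
\E^{M,\mathsf{Alg}}[L_M(\hat p)]
&\ge\frac12\E_\QQ[L_M(\hat p)]
-\E_\QQ\sum_{t=1}^T\dH^2\big(M(\pi^t),N^t(\pi^t)\big)\\
&\ge\frac12\Big\{L_M(\bar p_{\rm out})
-3T\,\E_{\pi\sim\bar p_{\rm exp},\,N\sim\nu}\,\dRL^2(M(\pi),N(\pi))\Big\}.
\end{align*}
The second line uses Jensen's inequality, Lemma~\ref{lem:response}, and the
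independence of $N^t$ and $\pi^t$. The pair
$(\bar p_{\rm exp},\bar p_{\rm out})$ does not depend on $M$, so the supremum of
the right side over $M$ is at least $\frac12\dec_{3T}(\cM,\nu)$. Taking the
supremum over $\nu$ completes the proof. \qed

\end{document}
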